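# A Tracy–Widom law for the kernel correlation operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the asymptotic distribution of the norm of the empirical correlation operator, that is, the first kernel canonical correlation, as the regularization vanishes. For independent variables the limit is the Tracy–Widom law, with a centering and a scale that can be computed from the two Gram matrices. The result covers polynomially and exponentially decaying spectra, needs no assumption on eigenfunctions, and holds under the regularization rate of the classical consistency theorem. It requires the two variables to have comparable effective dimensions. The main step is an exact elimination of the infinitely many weak features, which also proves the Tracy–Widom law for Gaussian operators with separable trace-class covariance. For dependent variables we obtain a jointly normal limit and the leading bias. Together the two laws calibrate a test of relative dependence without resampling.

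## 1. Introduction

Kernel measures of dependence come in two families. The first uses the cross-covariance operator and includes the Hilbert–Schmidt Independence Criterion, HSIC (Gretton et al., 2005). The second normalizes this operator by the marginal covariances. The norm of the resulting correlation operator is the kernel canonical correlation (Bach & Jordan, 2002), whose population value for rich kernels is the maximal correlation (Rényi, 1959). Fukumizu et al. (2007) proved that its regularized estimate from $m$ observations is consistent when $\varepsilon\to0$ and $m\varepsilon^3\to\infty$.

The normalization matters when dependencies are compared. Bounliphone et al. (2015) test which of two targets depends more on a source by comparing two HSIC values. Rescaling one target kernel can reverse that comparison, whereas maximal correlations do not depend on the kernels. Those authors set the correlation operator aside because no limit law was available for its norm.

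We find this law. It is Tracy–Widom under independence (Theorem 2) and normal under dependence (Theorem 4). For example, take independent uniform variables on $[0,1]$ and the kernel $\min(x,x')$. If $m^{-2/3+\delta}\le\varepsilon\to0$ for some $\delta>0$, the first kernel canonical correlation satisfies
$$
\frac{m\hat\rho_1^2-\frac{3\sqrt3}{4}\,\varepsilon^{-1/2}}{\frac98\,(3/\varepsilon)^{1/6}}\ \overset d\longrightarrow\ \mathrm{TW}_1 .\tag{1}
$$

There are two obstacles to applying random matrix theory. First, regularization damps features but does not remove them. For a polynomial spectrum, truncating at a fixed multiple of the effective dimension moves the statistic by much more than its fluctuations. We absorb the weak features into the covariances of the strong ones, by two exact congruences. Second, the features of an observation are functions of one random point, so they are far from independent. We compare with a Gaussian operator using only their covariance and a bound on their norm.

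We know of no earlier null limit law for this statistic as the regularization vanishes on two infinite-dimensional feature spaces. Cupidon et al. (2007) and King (2015) give limit laws for functional canonical correlations at fixed regularization. Normal null limits are known for the Hilbert–Schmidt norm (Manfoumbi Djonguet & Nkiet, 2022) and for the kernel Fisher discriminant, where one variable is binary (Harchaoui et al., 2008). Tracy–Widom laws for linear canonical correlations were proved for Gaussian vectors by Johnstone (2008) and for independent coordinates by Han et al. (2018). Li (2026) studies ridge-regularized tests for high-dimensional vectors. We rely on the theorems of Yang (2019) and Ding & Yang (2022) for finite separable matrices.

## 2. Definitions and description of the correlation operator

Let $k$ and $l$ be measurable kernels bounded by 1, with separable RKHSs $\mathcal F$ and $\mathcal G$. Let $C_X,C_Y,C_{XY}$ be the centered covariance operators. Hats denote their empirical versions from $m$ i.i.d. observations. The parameters $\varepsilon_X,\varepsilon_Y$ are deterministic and tend to zero.

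**Definition 1** (Fukumizu et al., 2007). The empirical correlation operator is
$$
\hat V=(\hat C_X+\varepsilon_X)^{-1/2}\,\hat C_{XY}\,(\hat C_Y+\varepsilon_Y)^{-1/2}.
$$
Its singular values $\hat\rho_1\ge\hat\rho_2\ge\cdots$ are the kernel canonical correlations. The population value is $\rho_{XY}=\sup_{f\in\mathcal F,g\in\mathcal G}\operatorname{Corr}(f(X),g(Y))$.

If $\mathbf K$ is the centered Gram matrix, put $\mathbf S_X=\mathbf K(\mathbf K+m\varepsilon_X)^{-1}$, and define $\mathbf S_Y$ likewise. The $\hat\rho_j^2$ are the eigenvalues of $\mathbf S_X\mathbf S_Y$.

**Problem 1.** Find the asymptotic distribution of $\|\hat V\|=\hat\rho_1$. Given a second target $Z$, use it to test $\mathcal H_0:\rho_{XY}\le\rho_{XZ}$ against $\mathcal H_1:\rho_{XY}>\rho_{XZ}$.

We work with the whitened feature $u=(C_X+\varepsilon_X)^{-1/2}(k(X,\cdot)-\mathbb Ek(X,\cdot))$ and its analogue $v$ for $Y$. Their covariances are
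$$
A=C_X(C_X+\varepsilon_X)^{-1},\qquad B=C_Y(C_Y+\varepsilon_Y)^{-1}.
$$
Define the effective dimension $N=\max(\operatorname{tr}A,\operatorname{tr}B)$ and the leverage bound $D=\operatorname{ess\,sup}\max(|u|^2,|v|^2)$. Then $N\le D\le4/\min(\varepsilon_X,\varepsilon_Y)$. Let $\Sigma$ be the covariance of $(u,v)$. Bernstein's inequality with intrinsic dimension (Minsker, 2017) gives
$$
\|\hat\Sigma-\Sigma\|=O_P\Big(\sqrt{D\log(2+N)/m}\Big)\tag{2}
$$
whenever this rate tends to zero.

In the rest of this section, $A$ and $B$ are any nonzero positive trace-class operators. Let $G$ be an array of independent standard normal variables. We write $\lambda_1\ge\lambda_2\ge\cdots$ for the squared singular values of $\Gamma=A^{1/2}GB^{1/2}$, padded with zeros.

**Definition 2** (Edge; cf. Couillet & Hachem, 2014). For $0<\alpha<1/\|A\|$, put $\varphi_A(\alpha)=\operatorname{tr}A(I-\alpha A)^{-1}$. Let $\chi_A$ be the inverse of $\alpha\mapsto\alpha\varphi_A(\alpha)$, and let $\omega_*$ minimize
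$$
h(\omega)=\omega-\log\chi_A(e^\omega)-\log\chi_B(e^\omega),\qquad\omega\in\mathbb R.
$$
The *edge* of $(A,B)$ consists of the four numbers
$$
\mu=e^{h(\omega_*)},\qquad\sigma=\mu\big(\tfrac12e^{-2\omega_*}h''(\omega_*)\big)^{1/3},\qquad\alpha=\chi_A(e^{\omega_*}),\qquad\beta=\chi_B(e^{\omega_*}).
$$

To see that the minimizer exists and is unique, consider the law on $j=1,2,\dots$ with weights proportional to $\alpha^j\operatorname{tr}A^j$. Its mean $M_A=1+\alpha\varphi_A'/\varphi_A$ increases with $\alpha$. Call its variance $W_A$. Evaluating these at $\chi_A(e^\omega)$, and likewise for $B$, we have
$$
h'=1-M_A^{-1}-M_B^{-1},\qquad h''=W_AM_A^{-3}+W_BM_B^{-3}.\tag{3}
$$
Thus $h'$ increases strictly from $-1$ to $1$. At its zero, $(M_A-1)(M_B-1)=1$, and so
$$
\varphi_A(\alpha)=\mu\beta,\qquad\varphi_B(\beta)=\mu\alpha,\qquad\varphi_A'(\alpha)\varphi_B'(\beta)=\mu^2.\tag{4}
$$

**Definition 3.** A sequence of pairs $(A,B)$ with size parameter $N\to\infty$ is *$c$-regular* if
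$$
\|A\|\le1/c,\qquad\operatorname{tr}A\le N/c,\qquad\operatorname{tr}A^2\ge cN,\qquad\alpha\|A\|\le1-c,
$$
and the same holds for $B$ and $\beta$. It is *tight* if, for every $\zeta>0$, there is $\tau>0$ such that the eigenvalues of $A$ and $B$ below $\tau$ sum to at most $\zeta N$.

For a regular sequence, $\varphi_A,\varphi_A',\varphi_B,\varphi_B'\asymp N$ at the edge. Hence (4) gives $\mu\asymp e^{\omega_*}\asymp N$ and $\alpha,\beta\asymp1$. The weights at $j=1,2$ are comparable to the total weight, and the others decay geometrically. By (3), $h''\asymp1$ within a fixed distance of $\omega_*$, so $\sigma\asymp N^{1/3}$. The same bound on $h''$ holds near any $\omega$ at which $\|A\|\chi_A(e^\omega)$ and $\|B\|\chi_B(e^\omega)$ stay away from 0 and 1.

Let $\mathfrak a_1\ge\mathfrak a_2\ge\cdots$ be the limit in law of the rescaled top eigenvalues of the Gaussian orthogonal ensemble. Each has a continuous distribution, and $\mathfrak a_1\sim\mathrm{TW}_1$.

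**Theorem 1** (Finite separable matrices; Ding & Yang, 2022; Yang, 2019). *Let $(A,B)$ be a regular sequence of matrices with sizes $\asymp N$ and eigenvalues bounded away from zero. For every fixed $r$,*
$$
\big((\lambda_j-\mu)/\sigma\big)_{j\le r}\overset d\longrightarrow(\mathfrak a_j)_{j\le r}.\tag{5}
$$
*There is also $c'>0$ such that, for every $\kappa>0$, with probability tending to one,*
$$
\lambda_j\le\mu-c'N^{1/3}\min(j,N)^{2/3}\quad\text{for all }j\ge N^\kappa.\tag{6}
$$

Here (5) is the Gaussian separable case of the Tracy–Widom law of Ding & Yang. The bound (6) follows from Yang's rigidity theorem and the square-root behavior of the density.

To match notation, their self-consistent equations at spectral parameter $t$ are $\varphi_A(\alpha)=t\beta$ and $\varphi_B(\beta)=t\alpha$, with $\alpha=-m_{2c}$ and $\beta=-m_{1c}$. Their regular-edge condition is the last inequality of Definition 3. The deterministic approximation to $\sum_j\lambda_j/(t-\lambda_j)$ is $w=t\alpha\beta$, the branch of $h(\log w)=\log t$ that vanishes at infinity. This branch is analytic for $t>\mu$, and
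$$
w=e^{\omega_*}-\mu\sigma^{-3/2}\sqrt{t-\mu}+O(t-\mu).
$$
So $\mu$ is the right end of the deterministic spectrum, and the counting density there is asymptotic to $\pi^{-1}\sigma^{-3/2}\sqrt{\mu-t}$. This identifies $\sigma$ as the Tracy–Widom scale.

## 3. The limit law under independence

In this section we state the main result, prove its Gaussian counterpart, and then transfer that result to kernel features.

### 3.1 Asymptotic distribution of the norm

Write $N_X(x)=\operatorname{tr}C_X(C_X+x)^{-1}$.

**Assumption 1.** The operator $C_X$ has infinite rank, and for some $C_0$,
$$
N_X(x)\le C_0\operatorname{tr}C_X^2(C_X+x)^{-2}\qquad(0<x\le1).
$$
The same holds for $C_Y$.

This says that the two usual definitions of the degrees of freedom of ridge regression are comparable. Section 5 verifies it for standard kernels.

**Theorem 2 (Tracy–Widom law for the correlation operator).** *Let $X$ and $Y$ be independent and satisfy Assumption 1. Suppose that, for some fixed $\delta>0$,*
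$$
\operatorname{tr}A\asymp\operatorname{tr}B\qquad\text{and}\qquad m\ge D^2N^{1+\delta}.\tag{7}
$$
*Let $\mu,\sigma$ be given by the edge of $(A,B)$. Then, for every fixed $r$,*
$$
\left(\frac{m\hat\rho_j^2-\mu}{\sigma}\right)_{j\le r}\overset d\longrightarrow(\mathfrak a_j)_{j\le r}.
$$
*In particular, $(m\|\hat V\|^2-\mu)/\sigma\to\mathrm{TW}_1$ in distribution. The conclusion also holds with the values $\hat\mu,\hat\sigma$ given by the edge of $(\mathbf S_X,\mathbf S_Y)$.*

**Remark 1.** The derivative of $xN_X(x)$ is $\operatorname{tr}C_X^2(C_X+x)^{-2}$. Integrating Assumption 1 therefore gives
$$
\tau N_X(\tau x)\le\tau^{1/C_0}N_X(x)\qquad(0<\tau,x\le1).\tag{8}
$$
With $\varepsilon=\min(\varepsilon_X,\varepsilon_Y)$, this yields $N=O(\varepsilon^{-1+1/C_0})$. The second condition in (7), with $\delta=1/C_0$, thus follows from the condition $m\varepsilon^3\to\infty$ of Fukumizu et al. (2007). The first condition can be arranged by the choice of $\varepsilon_X$ and $\varepsilon_Y$.

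### 3.2 Gaussian operators with an infinite spectrum

**Theorem 3.** *Statements (5) and (6) hold for every regular and tight sequence of trace-class pairs $(A,B)$.*

The proof rests on the next lemma, which removes the weak columns of $\Gamma$ and changes the covariance of those that remain. That the tail of a spectrum acts like a change of regularization is familiar in ridge regression (Cheng & Montanari, 2024). Here its effect must be controlled at the edge, to within $o(N^{1/3})$.

**Lemma 1 (Elimination).** *For each $c$ there are $C,\zeta_0>0$ with the following property. Fix $0<\zeta\le\zeta_0$. Let $(A,B)$ be $c$-regular diagonal matrices of any finite sizes, with*
$$
B=B_1\oplus B_2,\qquad\|B_2\|\le\zeta,\qquad\operatorname{tr}B_2\le\zeta N.
$$
*There are a random matrix $\tilde A$ and variables $\tilde\lambda_j$, distributed given $\tilde A$ as the $\lambda_j$ of the pair $(\tilde A,B_1)$, such that with probability tending to one:*

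*(a) each eigenvalue of $\tilde A$ is between $1$ and $1+C\zeta$ times the corresponding eigenvalue of $A$;*

*(b) for every $j$, we have $\mu-\lambda_j=\theta_j(\mu-\tilde\lambda_j)$ with $1-C\zeta\le\theta_j\le1$;*

*(c) the pair $(\tilde A,B_1)$ is $c/2$-regular, and its edge satisfies $\tilde\mu=\mu+O_P(1)$ and $|\tilde\sigma/\sigma-1|\le C\zeta$.*

*These statements are uniform over such pairs.*

*Proof.* **The congruence.** Split $G=(G_1,G_2)$ according to $B$, and put $U=\mu^{-1/2}A^{1/2}G_2B_2^{1/2}$. The Chevet–Gordon inequality gives
$$
\mathbb E\|U\|\le\mu^{-1/2}\Big(\sqrt{\|A\|\operatorname{tr}B_2}+\sqrt{\|B_2\|\operatorname{tr}A}\Big)=O(\sqrt\zeta).
$$
By Gaussian concentration, $\|U\|^2\le C_1\zeta$ outside an event of probability at most $e^{-N}$. Off that event, define
$$
J=I-UU^\top,\qquad\tilde A=J^{-1/2}AJ^{-1/2},\qquad\tilde\Gamma=J^{-1/2}A^{1/2}G_1B_1^{1/2}.
$$
On the exceptional event, take $J=I$. Given $G_2$, the matrix $\tilde\Gamma$ has the law of $\tilde A^{1/2}GB_1^{1/2}$. Off the exceptional event,
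$$
\mu I-\Gamma\Gamma^\top=J^{1/2}(\mu I-\tilde\Gamma\tilde\Gamma^\top)J^{1/2}.
$$
By Ostrowski's theorem, congruence by $J^{1/2}$ multiplies each ordered eigenvalue by a number between the extreme eigenvalues of $J$. This proves (a) and (b).

**A trace estimate.** Let $\alpha_0=\alpha$ and $\alpha_1=\alpha+N^{-1/2}$. For $e=0,1$, put
$$
\beta_e=\varphi_A(\alpha_e)/\mu,\qquad\tilde\alpha_e=\alpha_e-\varphi_{B_2}(\beta_e)/\mu=\alpha_e-O(\zeta).
$$
We claim that
$$
\varphi_{\tilde A}(\tilde\alpha_e)=\mu\beta_e+O_P(1).\tag{9}
$$
We use Gaussian integration by parts and the Poincaré inequality, as in Pastur & Shcherbina (2011). Set
$$
Q=\vartheta\begin{pmatrix}I-\tilde\alpha_eA&-U\\-U^\top&I\end{pmatrix}^{-1}.
$$
Here $\vartheta\in[0,1]$ is a Lipschitz function of $\|U\|$, equal to 1 when $\|U\|^2\le C_1\zeta$ and to 0 when $\|U\|^2\ge2C_1\zeta$. In the latter case $Q=0$. For small $\zeta_0$ we have $\|Q\|=O(1)$. All terms below that involve $1-\vartheta$ or $\nabla\vartheta$ have exponentially small expectation.

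Let $i$ index the first block and $j$ the second. Write $a_i,b_j$ for the entries of $A,B_2$, and put
$$
T=\mu^{-1}\sum_ia_iQ_{ii},\qquad T'=\mu^{-1}\sum_jb_jQ_{jj}.
$$
When $\|U\|^2\le C_1\zeta$, we have $\mu T=\operatorname{tr}A(J-\tilde\alpha_eA)^{-1}=\varphi_{\tilde A}(\tilde\alpha_e)$.

The gradient of $\mu T$ in $U$ is a block of $2Q(A\oplus0)Q$, so its Frobenius norm is $O(\sqrt N)$. The same bound holds for $\mu T'$. Since $\operatorname{Var}U_{ij}=a_ib_j/\mu=O(1/N)$, both $T$ and $T'$ have variance $O(N^{-2})$.

Where $\vartheta=1$, we have
$$
(1-\tilde\alpha_ea_i)Q_{ii}=1+\sum_jU_{ij}Q_{ij},\qquad Q_{jj}=1+\sum_iU_{ij}Q_{ij},\qquad\frac{\partial Q_{ij}}{\partial U_{ij}}=Q_{ii}Q_{jj}+Q_{ij}^2.
$$
Integrate by parts. The terms $Q_{ij}^2$ contribute $O(1/N)$, because the rows of $Q$ have bounded norm. The variance bounds then give
$$
\big(1-a_i(\tilde\alpha_e+\mathbb ET')\big)\mathbb EQ_{ii}=1+O(1/N),\qquad(1-b_j\mathbb ET)\,\mathbb EQ_{jj}=1+O(1/N).
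$$
Both prefactors are bounded below, since $\mathbb ET'=O(\zeta)$, $\mathbb ET=O(1)$ and $b_j\le\zeta$. Summing with weights $a_i/\mu$ and $b_j/\mu$,
$$
\mathbb ET=\varphi_A(\tilde\alpha_e+\mathbb ET')/\mu+O(1/N),\qquad\mathbb ET'=\varphi_{B_2}(\mathbb ET)/\mu+O(1/N).
$$
Without the errors, this system is solved by $(\beta_e,\alpha_e-\tilde\alpha_e)$. On the relevant range, $\varphi_A'/\mu=O(1)$ and $\varphi_{B_2}'/\mu=O(\zeta)$. Hence $|\mathbb ET-\beta_e|\le O(\zeta)|\mathbb ET-\beta_e|+O(1/N)$, and (9) follows.

**The new edge.** The last equation in (4) says that $x\mapsto\varphi_B(\varphi_A(x)/\mu)/\mu$ has derivative 1 at its fixed point $\alpha$. Its second derivative is bounded nearby, so $\varphi_B(\beta_e)=\mu\alpha_e+O(1)$. Equivalently,
$$
\varphi_{B_1}(\beta_e)=\mu\tilde\alpha_e+O(1).\tag{10}
$$
Put $w_e=\beta_e\varphi_{B_1}(\beta_e)$. By (9) and (10), $\tilde\alpha_e\varphi_{\tilde A}(\tilde\alpha_e)=w_e+O_P(1)$. The derivative of $x\varphi_{\tilde A}(x)$ is at least $\operatorname{tr}\tilde A\asymp N$, so $\chi_{\tilde A}(w_e)=\tilde\alpha_e+O_P(1/N)$. The function $\tilde h$ of the pair $(\tilde A,B_1)$ therefore satisfies
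$$
\tilde h(\log w_e)=\log\mu+O_P(1/N),\qquad e=0,1.
$$
These two arguments differ by $\asymp N^{-1/2}$, and $\tilde h''\asymp1$ on a fixed neighborhood of them. The mean value theorem gives $\tilde h'(\log w_0)=O_P(N^{-1/2})$. By convexity, the minimizer is within $O_P(N^{-1/2})$ of $\log w_0$, and the minimum is $\log\mu+O_P(1/N)$. Thus $\tilde\mu=\mu+O_P(1)$.

The other edge parameters are $\alpha+O(\zeta)+o_P(1)$ and $\beta+o_P(1)$, which gives regularity. Finally,
$$
\operatorname{tr}A^j\le\operatorname{tr}\tilde A^j\le(1+C\zeta)^j\operatorname{tr}A^j,\qquad0\le\operatorname{tr}B^j-\operatorname{tr}B_1^j\le\zeta^jN.
$$
Since the weights decay geometrically, $e^{\omega_*}$ and the means and variances in (3) change by factors $1+O(\zeta)+o_P(1)$. So does $\sigma$. ∎

*Proof of Theorem 3.* For fixed $N$, truncate $A$ and $B$ to their leading eigenvalues. As the rank grows, $\Gamma$ converges in Hilbert–Schmidt norm and the edge converges. We may therefore assume that $A$ and $B$ are finite, with no bound on their sizes.

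Fix a small $\zeta$. Choose $\tau\le\zeta$ so that the eigenvalues below $\tau$ sum to at most $\zeta N/2$. Apply Lemma 1 with $B_2$ the part of $B$ below $\tau$. By (a), the eigenvalues of $\tilde A$ below $\tau$ sum to at most $\zeta N$. Condition on $\tilde A$, diagonalize it, transpose the model, and apply Lemma 1 again to remove those eigenvalues.

With probability tending to one, the resulting pair is regular and has all its eigenvalues at least $\tau$. Its sizes are therefore $\asymp N$. Mark its quantities with a star. By (b) and (c), uniformly in $j$,
$$
\lambda_j-\mu=(1+O(\zeta))(\lambda_j^\star-\mu^\star)+O_P(1),\qquad\sigma^\star/\sigma=1+O(\zeta).
$$
Theorem 1 holds along every deterministic sequence of such pairs, so it applies conditionally. This gives (6). It also gives (5) up to factors $1+O(\zeta)$, and $\zeta$ is arbitrary. ∎

### 3.3 From Gaussian operators to kernel features

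The next lemma uses Lindeberg replacement for resolvents (Chatterjee, 2006; Erdős et al., 2012). Brailovskaya & van Handel (2024) compare general sums of independent matrices with Gaussian ones, at a coarser scale than we need.

**Lemma 2 (Comparison).** *Let $u,v$ be independent centered vectors with covariances $A,B\preceq I$ and with $|u|^2,|v|^2\le D$. Suppose that $(A,B)$ is regular and tight, and that $m\ge D^2N^{1+\delta}$. For i.i.d. copies $(u_i,v_i)$, the squared singular values of $m^{-1/2}\sum_{i\le m}u_i\otimes v_i$ satisfy (5).*

*Proof.* On the direct sum of the two spaces, let
$$
H_n=(n\mu)^{-1/2}\sum_{i\le n}(u_i\otimes v_i+v_i\otimes u_i).
$$
Its nonzero eigenvalues are $\pm s_1,\pm s_2,\dots$, with $s_1\ge s_2\ge\cdots$, and $\mathbb E\sum_js_j^2=\operatorname{tr}A\operatorname{tr}B/\mu=O(N)$. Hold the law of $(u,v)$ fixed and let $n\to\infty$. By the central limit theorem in the Hilbert–Schmidt space, $H_n$ converges in law to an operator $H_\infty$ with $s_j^2=\lambda_j/\mu$.

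**Smoothing.** Put $\kappa=\delta/20$, $p=\lceil N^{2/3+\kappa}\rceil$, $\eta=1/p$ and $K=N^{2\kappa}$. Fix real numbers $\xi_1,\dots,\xi_r$, and set $t_j=(1+\sigma\xi_j/\mu)^{1/2}=1+O(N^{-2/3})$. Define $S_j(H)=\operatorname{tr}f_j(H)$, where
$$
f_0(s)=\frac{\eta^2s^2}{(s-1)^2+\eta^2},\qquad f_j(s)=\frac12\,\frac{s^{2p}}{s^{2p}+t_j^{2p}}\quad(1\le j\le r).
$$
These functionals are continuous in Hilbert–Schmidt norm. Take smooth cutoffs $g_j$ with values in $[0,1]$. Let $g_0$ equal 1 below 1 and 0 above 2. For $j\ge1$, let $g_j$ equal 1 below $j-2/3$ and 0 above $j-1/3$. Set
$$
F(H)=g_0(S_0/K)\prod_{j=1}^rg_j(S_j).
$$
We will show, allowing also $r=0$, that
$$
\mathbb EF(H_m)-\mathbb EF(H_\infty)\to0.\tag{11}
$$

This suffices. Since $f_0\le2$, the bound (6) gives, with probability tending to one,
$$
S_0(H_\infty)\le2N^\kappa+C\eta^2\sum_j\big(N^{4/3}j^{-4/3}+s_j^2\big)\le K.
$$
By (11) with $r=0$, the factor $g_0$ tends to 1 in probability for $H_m$ as well.

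Let $\Delta=N^{-2/3-\kappa/2}$, so that $p\Delta\ge N^{\kappa/2}$. If $s_j\ge t_j+\Delta$, then $S_j\ge j-o(1)$. If $s_j\le t_j-\Delta$, then
$$
S_j\le j-1+Ce^{-N^{\kappa/2}}\sum_is_i^2=j-1+o_P(1).
$$
With probability tending to one, $g_j(S_j)$ thus lies between the indicators of $s_j\le t_j-\Delta$ and $s_j\le t_j+\Delta$. As $\Delta=o(N^{-2/3})$, the lemma follows from (11) and Theorem 3.

**One replacement.** To pass from $H_n$ to $H_{2n}$, where $n\ge m$, we replace each summand in turn by two summands of half its variance. Let $\nu=(n\mu)^{-1/2}$ and condition on the sum $H$ of the other terms. We must compare $\mathbb EF(H+\Xi)$ for
$$
\Xi=\sum_{a=1}^2\nu_a(u_a\otimes v_a+v_a\otimes u_a),\qquad(\nu_1,\nu_2)=(\nu,0)\ \text{ or }\ (\nu/\sqrt2,\nu/\sqrt2).
$$
The two choices have the same first and second moments.

Each $f_j$ equals a constant plus $\sum_zc_z/(s-z)$. For $f_0$, the poles are $1\pm i\eta$ and $|c_z|\le\eta$. For $j\ge1$, they are the roots of $z^{2p}=-t_j^{2p}$, and $c_z=z/(4p)$. In all cases
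$$
|\operatorname{Im}z|\ge c\eta,\qquad\big||z|-1\big|\le CN^\kappa\eta,\qquad\sum_z\frac{|c_z|}{|\operatorname{Im}z|}\le L:=C\log N.\tag{12}
$$
Write $R=(H-z)^{-1}$ and $R'=|\operatorname{Im}z|R^2$, so that $|R'w|\le|Rw|\le Cp|w|$. With sufficiently large constants, put
$$
q=CN^{2/3+3\kappa},\qquad\gamma=C\nu Dq=O(N^{-1/3}).
$$
Since $\|R\Xi\|\le\gamma$, the resolvent series converges and
$$
S_j(H+\Xi)-S_j(H)=\sum_z\frac{c_z}{|\operatorname{Im}z|}\sum_{b\ge1}(-1)^b\operatorname{tr}\big[R'\Xi(R\Xi)^{b-1}\big].\tag{13}
$$
The trace of order $b$ is a sum of at most $4^b$ cyclic products of $b$ forms $\nu w^\top Rw'$ or $\nu w^\top R'w'$, with coefficients at most 1 and $w,w'\in\{u_1,v_1,u_2,v_2\}$. Each form has modulus at most $\gamma$. In particular, (13) is $O(L\gamma)=o(1)$. If $S_0(H)>3K$, then $F(H+\Xi)=0$ for both choices. We may thus assume $S_0(H)\le3K$.

For an eigenvalue $s$ of $H$ with $|s|\ge1/2$, (12) gives $|s-z|^{-2}\le CN^{2\kappa}p^2f_0(|s|)$. On the rest of the spectrum, $|s-z|^{-2}\le C$. The spectrum is symmetric and $A\oplus B\preceq I$, so
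$$
\operatorname{tr}\big[(A\oplus B)R^*R\big]\le CN^{2\kappa}p^2K+CN\le q^2.
$$
It follows that $\mathbb E|Rw|^2\le q^2$ for each of the four vectors. For two distinct vectors, independence gives $\mathbb E|w^\top Rw'|^2\le q^2$, and likewise for $R'$.

Call a form *diagonal* if both its vectors are the same. Let $x$ be the largest modulus of a non-diagonal form, and let $y=\nu^2D\sum_a|Ru_a||Rv_a|$. By independence,
$$
\|x\|_{L^2}\le C\nu q,\qquad\|x^2\|_{L^2}+\|y\|_{L^2}\le C\gamma\nu q.\tag{14}
$$
Two adjacent diagonal forms in a cyclic product must involve $u_a$ and $v_a$ for the same $a$. Their product is therefore at most $y$. A product of order 1 is at most $x$, and a product of order 2 is at most $x^2+y$. For order $b\ge3$ there are three cases:

- With at least two non-diagonal forms, the product is at most $\gamma^{b-2}x^2$.
- With exactly one, it is at most $\gamma^{b-3}xy$.
- With none, $b$ is even and the product is at most $\gamma^{b-4}y^2$.

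Split the vector of increments (13) as $d_1+d_2+d_3$, according to $b=1$, $b=2$ and $b\ge3$. All three parts are uniformly $o(1)$. By (12), (14) and Cauchy–Schwarz,
$$
\|d_1\|_{L^2}\le CL\nu q,\qquad\|d_2\|_{L^2}+\big\||d_1|^2\big\|_{L^2}\le CL^2\gamma\nu q,\qquad\mathbb E|d_3|\le CL\gamma\nu^2q^2.
$$
As a function of $(S_0,\dots,S_r)$, $F$ has bounded derivatives up to order three. Taylor's formula gives
$$
F(H+\Xi)=F+\nabla F\cdot(d_1+d_2)+\tfrac12\nabla^2F(d_1,d_1)+O\big(|d_3|+|d_1||d_2|+|d_2|^2+|d_1|^3\big).
$$
The explicit terms have degree at most two in $\Xi$, so their expectations agree for the two choices. The remainder has expectation $O(L^4\gamma\nu^2q^2)=O(L^4\nu^3Dq^3)$.

Summing over the $n$ replacements, and then over $n=m,2m,4m,\dots$, bounds the difference in (11) by
$$
CL^4\,DN^{1/2+9\kappa}m^{-1/2}\le CL^4N^{-\delta/20}\to0.\qquad∎
$$

*Proof of Theorem 2.* **Tightness and regularity.** Infinite rank gives $N\to\infty$. An eigenvalue of $A$ below $\tau\le1/2$ comes from an eigenvalue of $C_X$ below $2\tau\varepsilon_X$. By (8), these eigenvalues of $A$ sum to at most
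$$
4\tau N_X(2\tau\varepsilon_X)\le2(2\tau)^{1/C_0}N.
$$
The same holds for $B$, which proves tightness.

The norm and trace bounds of Definition 3 follow from Assumption 1 and (7). It remains to keep $\alpha$ and $\beta$ away from 1. For fixed $0<\theta\le1/2$,
$$
\varphi_A(1-\theta)=\theta^{-1}N_X(\varepsilon_X/\theta),\qquad\varphi_A'(1-\theta)=\theta^{-2}\operatorname{tr}C_X^2(C_X+\varepsilon_X/\theta)^{-2}.\tag{15}
$$
Suppose that $\alpha\ge1-\theta$ and $\varepsilon_X\le\theta$. Monotonicity of $M_A$ and Assumption 1 give $M_A-1\ge1/(2\theta C_0)$. Also $\beta\varphi_B(\beta)=\alpha\varphi_A(\alpha)\ge\operatorname{tr}A/2$, so
$$
\beta\ge\beta_{\min}:=\min\{1/2,\ \operatorname{tr}A/(4\operatorname{tr}B)\}\asymp1.
$$
Hence $M_B-1\ge\beta_{\min}/(2C_0)$. For small $\theta$ this contradicts $(M_A-1)(M_B-1)=1$. By symmetry, $\alpha,\beta\le1-\theta$ for some fixed $\theta>0$.

**Empirical normalization.** Let $E_X,E_Y$ be the diagonal blocks of $\hat\Sigma-\Sigma$. Then
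$$
\hat C_X+\varepsilon_X=(C_X+\varepsilon_X)^{1/2}(I+E_X)(C_X+\varepsilon_X)^{1/2}.
$$
By polar decomposition, $\hat V$ has the singular values of
$$
(I+E_X)^{-1/2}\Big(\frac1m\sum_iu_i\otimes v_i-\bar u\otimes\bar v\Big)(I+E_Y)^{-1/2}.
$$
Using (2), (7) and $D\ge N$, we get $\|E_X\|+\|E_Y\|=O_P(1/N)$. Also $\sqrt{m/\mu}\,|\bar u||\bar v|=O_P(\sqrt{N/m})=O_P(1/N)$. So $m\hat\rho_j^2$ differs from the corresponding quantity in Lemma 2 by $O_P(1)=o_P(\sigma)$. This proves the first assertion.

**Empirical edge.** The nonzero eigenvalues of $\mathbf S_X$ are those of $(I+E_X)^{-1/2}(A+E_X)(I+E_X)^{-1/2}$. They equal those of $A+E_X$ up to factors that are uniformly $1+O_P(1/N)$. Since $\mathbb E|u|^4\le DN$,
$$
|\operatorname{tr}E_X|+\|E_X\|_{HS}=O_P\big(\sqrt{DN/m}\big)=O_P(N^{-1/2}).
$$
Uniformly for complex $|z|\le1-\theta/2$,
$$
\begin{aligned}
\varphi_{A+E_X}(z)-\varphi_A(z)&=\operatorname{tr}\big[(I-zA-zE_X)^{-1}E_X(I-zA)^{-1}\big]\\
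&=\operatorname{tr}E_X+O_P\big(\sqrt N\,\|E_X\|_{HS}\big)=O_P(1).
\end{aligned}
$$
Here we used that each inverse differs from $I$ by $O_P(\sqrt N)$ in Hilbert–Schmidt norm. Thus $\varphi_{\mathbf S_X}-\varphi_A=O_P(1)$ on this disc, and likewise for $Y$.

By Cauchy's estimates, the empirical version of $h$ and its first two derivatives are within $O_P(1/N)$ of their population values near $\omega_*$. There $h''\asymp1$ and $h'''=O(1)$. Convexity gives $\hat\mu=\mu+O_P(1)$ and $\hat\sigma/\sigma\to1$ in probability. ∎

## 4. A test of relative dependence

### 4.1 Joint asymptotic distribution under dependence

**Assumption 2.** The value $\rho=\rho_{XY}>0$ is attained by $f\in\mathcal F$ and $g\in\mathcal G$ of unit variance. There is $\rho'\in[0,\rho)$ such that $\operatorname{Corr}(f_1,g_1)\le\rho'$ whenever $f_1\in\mathcal F$ is uncorrelated with $f$ and $g_1\in\mathcal G$ is uncorrelated with $g$.

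We take $f\perp\ker C_X$ and $g\perp\ker C_Y$. With $f_c,g_c$ the centered functions, put
$$
\iota_{XY}=f_c(X)g_c(Y)-\tfrac\rho2\big(f_c(X)^2+g_c(Y)^2\big).
$$
This is the classical influence function of a correlation coefficient. Normal limits of this type are known for linear canonical correlations (Muirhead & Waternaux, 1980) and for estimators based on density smoothing (Darolles et al., 2004).

**Theorem 4.** *Under Assumption 2, if $D\log(2+N)=o(m)$, then*
$$
\hat\rho_1=\rho+\frac1m\sum_{i=1}^m\iota_{XY,i}-\frac\rho2\big(\varepsilon_X\|f\|_{\mathcal F}^2+\varepsilon_Y\|g\|_{\mathcal G}^2\big)+o_P(\varepsilon_X+\varepsilon_Y)+O_P(N/m).
$$

*Proof.* For $w=(f_1,g_1)$, define the quadratic forms
$$
a(w)=2\operatorname{Cov}(f_1,g_1),\qquad b(w)=\operatorname{Var}f_1+\operatorname{Var}g_1,\qquad\pi(w)=\varepsilon_X\|f_1\|^2+\varepsilon_Y\|g_1\|^2.
$$
We use the same letters for their bilinear forms, and write $|w|^2=(b+\pi)(w)$. Then $\hat\rho_1=\sup\hat a/(\hat b+\pi)$. By (2), $\hat a-a$ and $\hat b-b$ have norm $o_P(1)$ with respect to $|\cdot|$.

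Let $w_0=(f,g)/\sqrt2$ and $\hat r=\hat a(w_0)/(\hat b+\pi)(w_0)$. Since $f$ and $g$ are bounded, expanding the ratio shows that $\hat r$ has the stated expansion. Clearly $\hat\rho_1\ge\hat r$.

For the reverse bound, put $Q=\hat a-\hat r(\hat b+\pi)$, so that $Q(w_0)=0$. Optimality gives $a(w_0,\cdot)=\rho\,b(w_0,\cdot)$. Consider any $w$ with $b(w_0,w)=0$. Assumption 2 gives $a(w)\le\rho'b(w)$. Hence, with probability tending to one, $Q(w)\le-c|w|^2$ for all such $w$. Moreover,
$$
Q(w_0,w)=\big[(\hat a-a)-\hat r(\hat b-b)\big](w_0,w)-\hat r\,\pi(w_0,w).
$$

The first term is controlled by the errors in the sample covariances of $f$ and $g$ with $u$ and $v$. As $f,g$ are bounded, it is $O_P(\sqrt{N/m})|w|$. For the second term, dominated convergence gives
$$
\varepsilon_X^2\langle f,(C_X+\varepsilon_X)^{-1}f\rangle=o(\varepsilon_X),
$$
and likewise for $g$. Therefore $|Q(w_0,w)|\le e_m|w|$, where $e_m^2=O_P(N/m)+o_P(\varepsilon_X+\varepsilon_Y)$. For real $s$, it follows that
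$$
Q(sw_0+w)\le2|s|e_m|w|-c|w|^2\le s^2e_m^2/c.\tag{16}
$$
Since $(\hat b+\pi)(sw_0+w)\ge(1-o_P(1))s^2$, we obtain $\hat\rho_1-\hat r=O_P(e_m^2)$. ∎

If $m\min(\varepsilon_X,\varepsilon_Y)^3\to\infty$, the bias dominates and $\sqrt m(\hat\rho_1-\rho)\to-\infty$ in probability. A comparison of two correlations therefore needs less regularization.

**Corollary 1.** *Let Assumption 1 hold for $X,Y,Z$, and Assumption 2 for $(X,Y)$ and $(X,Z)$. Use $\varepsilon=1/(\sqrt m\log m)$ for all three variables. Then the two empirical norms satisfy*
$$
\sqrt m\begin{pmatrix}\hat\rho_{XY}-\rho_{XY}\\\hat\rho_{XZ}-\rho_{XZ}\end{pmatrix}\overset d\longrightarrow\mathcal N\left(0,\ \operatorname{Cov}\begin{pmatrix}\iota_{XY}\\\iota_{XZ}\end{pmatrix}\right).
$$
*The covariance is consistently estimated by substituting the fitted correlations and canonical functions, the latter scaled to unit regularized sample variance.*

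*Proof.* By (8), $N=O(m^{1/2-c})$ for some $c>0$. Also $D\log(2+N)=o(m)$. The limit follows from Theorem 4.

A maximizer $sw_0+w$ has $Q\ge0$, so (16) gives $|w|\le2|s|e_m/c$. After normalization, $s^2\to1$ in probability. The squared RKHS norm of $w$ is at most $|w|^2/\varepsilon=O_P(N/(m\varepsilon))+o_P(1)=o_P(1)$. The fitted functions thus converge uniformly in probability, up to a common sign, and the covariance estimate is consistent. ∎

### 4.2 The test

Bounliphone et al. (2015) assume that both dependencies are nonzero. Theorem 2 lets us drop this assumption. Let $\hat s^2$ be the estimate of $\operatorname{Var}(\iota_{XY}-\iota_{XZ})$ from Corollary 1, and define
$$
p_1=1-F_{\mathrm{TW}_1}\Big(\frac{m\hat\rho_1^2-\hat\mu}{\hat\sigma}\Big),\qquad p_2=1-\Phi\Big(\frac{\sqrt m(\hat\rho_{XY}-\hat\rho_{XZ})}{\hat s}\Big).
$$
Here $p_1$ is computed for $(X,Y)$ with regularization satisfying (7), and $p_2$ uses the regularization of Corollary 1. We reject $\mathcal H_0$ at level $\alpha_0$ when $\max(p_1,p_2)\le\alpha_0$.

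**Corollary 2.** *Suppose that each of the three RKHSs, with constants added, is dense in the corresponding $L^2$ space, and that Assumption 1 holds for all three variables. Let Assumption 2 hold for whichever of $(X,Y)$ and $(X,Z)$ are dependent. If both are dependent, assume $\operatorname{Var}(\iota_{XY}-\iota_{XZ})>0$. At each such distribution, the rejection probability is asymptotically at most $\alpha_0$ under $\mathcal H_0$. It tends to $\alpha_0$ if $\rho_{XY}=\rho_{XZ}>0$, and to 1 under $\mathcal H_1$.*

*Proof.* If $\rho_{XY}=0$, then $X$ and $Y$ are independent, and $p_1$ is asymptotically uniform by Theorem 2.

Otherwise $\hat\rho_1\to\rho_{XY}>0$ by Theorem 4. The bounds on $\hat\mu$ and $\hat\sigma$ used only the marginal laws, and $N=o(m)$. Hence $p_1\to0$. If also $\rho_{XZ}>0$, Corollary 1 gives the conclusions.

If instead $\rho_{XZ}=0$, then $\hat\rho_{XZ}\to0$ by (2). The fitted functions have sample variance at most 1 and supremum at most $\varepsilon^{-1/2}$. So $\hat s^2=O_P(1/\varepsilon)=o_P(m)$, and $p_2\to0$. ∎

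## 5. Examples

### 5.1 Standard kernels

Suppose that the eigenvalues $\ell_j>0$ of $C_X$ satisfy $\ell_j\le C\ell_i(i/j)^b$ for all $j\ge i$, with $b>1$. If $n(x)$ of them are at least $x$, then $N_X(x)\le C'(n(x)+1)$. For $x\le1$, the trace on the right of Assumption 1 is at least $n(x)/4$ and is also bounded away from zero. So the assumption holds.

This covers $\ell_j\asymp j^{-b}$, as for Matérn kernels on a cube with a density bounded above and below. It also covers $\ell_j\asymp\exp(-cj^{1/d})$, as for the Gaussian kernel with isotropic Gaussian data in $\mathbb R^d$. If both variables are of the latter kind, with the same $d$, then $N\asymp\log^d(1/\varepsilon)$. Condition (7) then holds for every common $\varepsilon\to0$ with $\varepsilon\ge m^{-1/2}\log^dm$.

### 5.2 An explicit edge

When $A$ and $B$ have the same spectrum, Definition 2 reduces to
$$
\mu=\min_\alpha\frac{\varphi_A(\alpha)}{\alpha},\qquad\sigma^3=\frac{\varphi_A''(\alpha)}{8\alpha^3}\quad\text{at the minimizer}.
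$$
For the kernel $\min(x,x')$ and uniform data, $\ell_j=(\pi j)^{-2}$. The centered $L^2$ eigenfunctions are $\sqrt2\cos\pi jx$, so $D\le2N$. Also $N_X(x)=\frac12\big(x^{-1/2}\coth x^{-1/2}-1\big)$. By (15),
$$
\varphi_A(\alpha)=\frac1{2\sqrt{\varepsilon(1-\alpha)}}+O(1),
$$
locally uniformly on $(0,1)$ and with derivatives. The minimizer tends to $2/3$. This gives $\mu=\frac{3\sqrt3}4\varepsilon^{-1/2}+O(1)$ and $\sigma\sim\frac98(3/\varepsilon)^{1/6}$, which proves (1).

## 6. Conclusions

The norm of the empirical correlation operator has Tracy–Widom fluctuations under independence and normal fluctuations under dependence. Both laws can be calibrated from the Gram matrices, and together they give a consistent test comparing two maximal correlations.

Some cases remain open. Theorem 2 does not cover effective dimensions of different orders, and we do not claim that its sample size condition is sharp. The guarantees for the test hold at each fixed distribution. We have not treated the transition between the two laws, which we expect at correlations of order $\sqrt{N/m}$.
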